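# Random Filters versus Noise Injection: Tight Robust Radii for Local Networks on Long-Range Gaussian Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments suggest that resampling convolutional filters at test time defends better than injecting noise, and that both defend better than a deterministic network. We prove this ordering for a family of Gaussian tasks, against an unbounded attacker who knows everything except the current random draw. Our networks have any depth and width, but their features have a limited receptive field and pass $B$ bits to an arbitrary head. Take any two well-conditioned Gaussian classes in dimension $D$ that differ only in long-range correlations of constant strength. Fix the ratio of image size to receptive field, and let $B$ and $D$ exceed a constant. The optimal $\ell_2$ robust radius is then $\Theta(\min\{\sqrt B,\sqrt D\})$ for deterministic networks, $\Theta(\min\{B,\sqrt D\})$ with noise that is independent across positions, and $\Theta(\sqrt D)$ with one random filter. For a linear head, we give a task on which one random filter reaches radius $\Omega(\sqrt D)$, while deterministic and noise-injected local networks of any size and precision fail at radius $O(1)$. We also obtain separations for $\ell_\infty$ attacks on one task, and for Siamese networks on non-Gaussian data with concentration of measure.

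## 1. Introduction

Randomization is a common defense against adversarial examples. One way to use it is to add noise to the feature maps [16]. Dong and Xu [10] introduced another, Random Projection Filters (RPF), in which some convolutional filters are Gaussian and are drawn again at every forward pass. They report that RPF is more robust than additive or multiplicative noise, which is in turn more robust than adversarial training alone.

Their work leaves open whether this advantage survives an optimal attacker. Their attacks are computed on sampled filters and tested on a new sample, whereas an attacker can optimize against the whole filter distribution [3]. Their theorem concerns the preservation of inner products and does not bound robust accuracy. Moreover, every randomized binary classifier is matched by some deterministic classifier [13]. A real advantage must therefore come from a restriction on the architecture.

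In this paper, we show that locality is such a restriction. A random filter is the same at every position, so distant parts of an image are measured in a common direction that the attacker does not know. Injected noise is independent across positions and gives no such coordination. This is the distinction between public and private coins in communication complexity. Table 1 shows its effect on robustness.

**Table 1.** Optimal $\ell_2$ robust radius of local networks, under the assumptions of Theorems 2 and 3.

| Defense | $B$-bit features, any head, every long-range Gaussian task | Real features, linear head, periodic texture task |
|---|---|---|
| Deterministic | $\Theta(\min\{\sqrt B,\sqrt D\})$ | $O(1)$ |
| Noise injection | $\Theta(\min\{B,\sqrt D\})$ | $O(1)$ |
| One random filter | $\Theta(\sqrt D)$ | $\Theta(\sqrt D)$ |

The main work lies in the upper bounds on the radius in the first two rows. They come from Theorem 1, which applies to every pair of well-conditioned Gaussian classes. It holds for all weights, and hence for every training method. It also allows overlapping receptive fields and noise of any distribution at any layer, provided that the noise is independent across positions.

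## 2. Related Work

### 2.1. Adversarial Attacks

Concentration of measure turns an error region of non-negligible mass into adversarial examples [11, 12, 17]. We use this as our last step. It does not suffice by itself, since our tasks admit classifiers with radius $\Omega(\sqrt D)$, so we must show that the architecture forces a large error region. Daniely and Mehalel [8] prove that convolutional networks with random weights have adversarial examples, whereas we treat all weights. Limits of local features with a linear readout go back to Minsky and Papert [20].

### 2.2. Adversarial Defense

Pinot et al. [23] show that mixtures can outperform deterministic classifiers against a regularized adversary. Dbouk and Shanbhag [9] and Gnecco Heredia et al. [13] determine when a mixture beats its base classifiers. In the other direction, a randomized defense can be derandomized by thresholding its output probability [13] or by voting over frozen draws [1]. Both operations enlarge the network. To our knowledge, no earlier result gives matching bounds on the robust radius that separate random filters, noise injection and deterministic networks under a common architectural constraint.

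### 2.3. Random Projection

Johnson–Lindenstrauss lemmas for convolutions appear in [10, 21]. Our closest antecedents concern two parties who each send one message to a referee. Testing equality of $n$-bit strings takes $\Theta(n)$ bits deterministically, $\Theta(\sqrt n)$ with private coins and $O(1)$ with public coins [2, 4, 22]. We adapt the sampling argument of Babai and Kimmel [4] and the row–column protocol of [2, 4]. Boyle et al. [7] connect communication complexity with hashing under adversarial inputs.

Hadar et al. [14] bound the information that a short protocol gives about a Gaussian correlation. Our Lemma 1 is a related bound for rare events, in the spirit of reverse hypercontractivity [5]. Ordinary communication bounds do not give our results, because our tasks need only $O(1)$ deterministic bits when there is no attacker.

## 3. Methodology

### 3.1. Preliminaries

**Robust accuracy.** The two classes are equally likely and have laws $\mu_+$ and $\mu_-$ on $\mathbb R^D$. Let $p(x)$ be the probability that the network outputs $+$ on $x$. We define

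$$\mathrm{Acc}_\epsilon=\tfrac12\,\mathbb E_{\mu_+}\inf_{\|\delta\|\le\epsilon}p(x+\delta)+\tfrac12\,\mathbb E_{\mu_-}\inf_{\|\delta\|\le\epsilon}\big(1-p(x+\delta)\big).\tag{1}$$

Unless marked otherwise, $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. We fix an error level $\gamma\in(0,1/4)$. All maps are Borel, and noise takes values in standard Borel spaces.

**Local networks.** An image has size $n\times n\times d$, so $D=n^2d$. Let $n=MR$ with $M\ge4$, and divide the image into an $M\times M$ grid of *cells*. Each cell has side $R$ and dimension $k=R^2d$. A *window* is any $2\times2$ block of adjacent cells. Two cells are *far* if their grid indices differ by at least 3 in some coordinate, and *near* otherwise.

Each cell $c$ carries an independent noise variable $\omega_c$ with an arbitrary law. A *local network* computes a feature on each window $W$ and then applies a head:

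$$z_W=h_W(x_W,\omega_W),\qquad p(x)=\mathbb E_\omega\,\Psi\big((z_W)_W,\omega\big),\qquad 0\le\Psi\le1.\tag{2}$$

The maps $h_W$ and $\Psi$ are arbitrary. We compare three defenses.

- A *noise-injected* network is any network of the form (2).
- A *deterministic* network is one whose maps $h_W$ ignore $\omega$. Its head may still be random.
- An *RPF* network has $z_W=h_W(x_W,(g*x)_W)$. Here $g\in\mathbb R^{r\times r\times d}$ is one freshly drawn filter with i.i.d. centered Gaussian entries, and $(g*x)_W$ lists its responses on patches inside $W$. The head receives only the features.

An RPF network thus has one random filter beside fixed identity filters in its first layer, which is a partial replacement in the sense of [10].

A network has *$B$ bits* if the $z_W$ range over finite sets whose sizes have product at most $2^B$, for an integer $B\ge1$. It has a *linear head* if the $z_W$ are real numbers and it outputs $+$ exactly when $\sum_Wz_W>0$.

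To put a convolutional network in this form, cut it at a layer with receptive field at most $R\times R$, and regard everything after the cut as the head. Every $R\times R$ patch lies in a window. Entrywise additive or multiplicative noise at any layer is covered by $\omega$. We may take $B$ to be the number of bits crossing the cut. If the layer has $N$ channels of $f$-bit fixed-point numbers and is followed by global average pooling, partial sums give $B=O(M^2N(f+\log n))$. If the pooling is followed by a linear classifier, the network has a linear head.

**Gaussian tasks.** Let $\mu_\pm=\mathcal N(m_\pm,\Sigma_\pm)$, with all eigenvalues of $\Sigma_\pm$ in $[1/\kappa,1]$. Split $\Delta=\Sigma_--\Sigma_+$ as $\Delta_{\rm near}+\Delta_{\rm far}$, according to whether an entry joins near or far cells. Put

$$\Lambda=\|m_+-m_-\|+\|\Delta_{\rm near}\|_F,\qquad \|E\|_{(T)}^2=\sum_{l\le T}\sigma_l(E)^2,$$

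where $\sigma_1(E)\ge\sigma_2(E)\ge\cdots$ are the singular values of $E$, padded with zeros. The task is *long-range with strength $\rho$* if $m_\pm=0$, $\Delta_{\rm near}=0$ and $\|\Delta\|_F\ge\rho\sqrt D$.

### 3.2. Deterministic Networks and Noise Injection

**Theorem 1.** *For every Gaussian task as above, a local network has $\mathrm{Acc}_\epsilon\le\frac12+\gamma$ in each of the following cases:*

*(a) it is deterministic with $B$ bits, and $\epsilon\ge C\,(1+\Lambda+\|\Delta_{\rm far}\|_{(B)})$;*

*(b) it is noise-injected with $B$ bits, and $\epsilon\ge C\,(1+\Lambda+\|\Delta_{\rm far}\|_{(B^2)})$;*

*(c) it is deterministic or noise-injected with a linear head, and $\epsilon\ge C\,(1+\Lambda)$.*

*The constant $C$ depends only on $\kappa,\gamma$ in (a), and only on $\kappa,\gamma,M$ in (b) and (c).*

In Theorem 1, $\Lambda$ measures the short-range difference between the classes. Up to constants, a deterministic network can draw robustness from only $B$ singular directions of the long-range difference, and a noise-injected network from at most $B^2$. With a linear head, the whole long-range difference contributes only a constant.

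The proof moves from $\mu_+$ to $\mu_-$ through Gaussian laws and follows the event $\{p\ge\theta\}$, where $\theta$ is a median of $p$ under $\mu_+$. Each long-range step changes only the correlation between two regions whose windows are disjoint. Across these regions, the event is close to a union of few product sets, and such a union cannot lose its mass quickly. Enough mass remains under $\mu_-$ for the attacker to reach it. All proofs are in the supplementary material.

### 3.3. Random Projection Filters

Let $\epsilon_{\rm det}$, $\epsilon_{\rm noise}$ and $\epsilon_{\rm RPF}$ be the suprema of the radii at which some $B$-bit network of the given type has $\mathrm{Acc}_\epsilon\ge1-\gamma$.

**Theorem 2.** *Fix $\kappa,\rho,M,\gamma,d$ and the kernel size $r$. If $B$ and $R$ exceed a constant, then on every long-range Gaussian task of strength $\rho$,*

$$\epsilon_{\rm det}=\Theta(\min\{\sqrt B,\sqrt D\}),\qquad \epsilon_{\rm noise}=\Theta(\min\{B,\sqrt D\}),\qquad \epsilon_{\rm RPF}=\Theta(\sqrt D).$$

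*No classifier of any kind reaches accuracy $1-\gamma$ beyond radius $O(\sqrt D)$. All constants depend only on the fixed parameters.*

On these tasks, a radius of optimal order takes $\Theta(D)$ feature bits deterministically, $\Theta(\sqrt D)$ with noise injection, and $O(1)$ with one random $3\times3$ filter. The location of the filter matters. By Theorem 1(a), randomness that is used only after the cut leaves the radius at $O(\sqrt B)$.

## 4. Evaluation in Further Settings

### 4.1. Results with a Linear Head

The constructions for Theorem 2 use position-dependent maps designed for the task. The next result needs only a standard network. Its task is to distinguish a noisy periodic texture from white noise.

**Theorem 3.** *For every $\gamma$ there are $M,\kappa,\rho,c,C>0$ such that, for all large $R$, some long-range Gaussian task with these parameters has the following properties.*

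*(i) One $R\times R$ random filter with stride $3R$, followed by a bias, a ReLU, global average pooling and a threshold, has $\mathrm{Acc}_{c\sqrt D}\ge1-\gamma$.*

*(ii) Every deterministic or noise-injected local network with a linear head has $\mathrm{Acc}_C\le\frac12+\gamma$.*

Part (ii) puts no bound on depth, width or precision, so it also covers ensembles that average their logits. By averaging in (i), some frozen draw of the filter has clean accuracy at least $1-\gamma$. The frozen network is therefore accurate, but has adversarial examples at constant distance.

### 4.2. Results under $\ell_\infty$ Attacks

An $\ell_2$ radius of $c\sqrt D$ implies an $\ell_\infty$ radius of $c$. The RPF network of Theorem 2 therefore withstands a constant perturbation of every pixel, using $O(1)$ bits.

**Theorem 4.** *For all $M\ge4$, $R\ge2$ and $d$, there is a long-range Gaussian task with $\kappa=3$ and strength $1/(3M)$ on which the following holds. A local network with $B$ bits has $\ell_\infty$ robust accuracy at most $\frac12+\gamma$ at radius*

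$$C\,B^{3/2}\,\frac{\log D}{\sqrt D}\ \text{ if it is deterministic},\qquad C\,B^{3}\,\frac{\log D}{\sqrt D}\ \text{ if it is noise-injected},$$

*where $C$ depends only on $M$ and $\gamma$.*

### 4.3. Results on Non-Gaussian Data

A Siamese network receives a pair $(a,b)$, encodes each image separately in $B$ bits, and compares the codes by an arbitrary rule. Each encoder may see its whole image. Perceptual hashing has this form.

**Theorem 5.** *(i) Suppose that the marginal laws of $a$ and of $b$ do not depend on the class. Suppose also that the law $\nu$ of $a$ satisfies, for some $\sigma>0$ and all $t>0$ and $u\in(0,1)$,*

$$\nu(A)\ge e^{-t}\ \Longrightarrow\ \nu\Big(\operatorname{dist}(a,A)\ge\sigma\big(\sqrt{2t}+\sqrt{2\ln(1/u)}\big)\Big)\le u.\tag{3}$$

*Then $\mathrm{Acc}_\epsilon\le\frac12+\gamma$ at $\epsilon=C_\gamma\sigma\sqrt B$ for deterministic encoders, and at $\epsilon=C_\gamma\sigma B$ for independently randomized encoders.*

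*(ii) Suppose only that $\|a-b\|\le\ell$ in class $+$ and $\|a-b\|\ge2\ell$ in class $-$. Then encoders that share $O(\log(1/\gamma))$ fresh Gaussian projections, and output $O(\log(1/\gamma))$ bits, achieve $\mathrm{Acc}_{\ell/6}\ge1-\gamma$.*

### 4.4. Scope

The results are asymptotic, and the constants in Theorem 1 are very large. They do not certify the accuracies reported in [10]. Our networks are constructed, and we do not show that training finds them. Other randomness shared across positions, such as weight noise, is not subject to our impossibility bounds. We do not claim that the powers of $B$ in Theorem 4 are optimal.

## 5. Conclusion

For local networks on long-range Gaussian tasks, we determined the optimal $\ell_2$ robust radius of three defenses, up to constants, under fully adaptive attack. It grows like $\sqrt B$ without randomness and like $B$ with independent noise, until it reaches order $\sqrt D$. A random filter reaches that order with a constant number of bits, because weight sharing gives every position the same draw.

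---

# Supplementary Material

## A. Standard Facts

**(F1)** For a Gaussian law with covariance at most $I$, a 1-Lipschitz function exceeds its mean by $s$ with probability at most $e^{-s^2/2}$ [6, 15]. Applying this to $\pm\operatorname{dist}(\cdot,A)$ gives (3) with $\sigma=1$.

**(F2)** If $\mathbb P(A)=e^{-t}$, then $\mathbb E[Z\mid A]\le t+\ln\mathbb Ee^Z$, by Jensen's inequality. For a standard Gaussian vector $a$ and $m=\mathbb E[a\mid A]$, the choice $Z=\langle m,a\rangle$ gives $\|m\|^2\le2t$.

**(F3)** The maximum of $N$ centered sub-Gaussian variables with variance proxy $v$ has mean at most $\sqrt{2v\ln N}$. A centered average of $s$ independent $[0,1]$-valued variables has variance proxy $1/(4s)$ [6].

**(F4)** The empirical distribution function of $s$ i.i.d. real variables has uniform error above $y$ with probability at most $2e^{-2sy^2}$ [18]. Its expected uniform error is therefore at most $2/\sqrt s$.

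## B. Unions of Product Sets under Correlation

A *one-way set with $J$ parts* is a set $\bigcup_{i\le J}X_i\times Y_i$ in which the $X_i$ are disjoint.

**Lemma 1.** *Let $\|E\|\le1$. Let $\pi_\lambda$ be the centered Gaussian law of $(a,b)$ with standard marginals and cross-covariance $\lambda E$. Let $A$ be a one-way set with $J\le e^T$ parts, for an integer $T\ge1$, and put $S=\|E\|_{(T)}^2$. For $0\le\lambda\le\frac12$ and $q=e^{8\lambda}$,*

$$\pi_\lambda(A)\ge e^{-(q-1)S}\,\pi_0(A)^q.$$

*Proof.* We may assume $\pi_0(A)=e^{-t}>0$. We first show that

$$\big|\mathbb E_{\pi_0}[\langle a,Eb\rangle\mathbf 1_A]\big|\le4e^{-t}(t+S).\tag{4}$$

Discard null parts. Let $\alpha_i,\beta_i$ be the Gaussian measures of $X_i,Y_i$, and let $m_i,m_i'$ be their Gaussian barycenters. The weights $w_i=e^t\alpha_i\beta_i$ sum to one. By (F2) and concavity of the logarithm,

$$\sum_iw_i\|m_i'\|^2\le2\ln\sum_i\frac{w_i}{\beta_i}\le2t,\qquad \sum_iw_i\|m_i\|^2\le2\ln\sum_i\frac{w_i}{\alpha_i}\le2(t+T).$$

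The first bound uses the disjointness of the $X_i$.

Write $E=E_1+E_2$, where $E_1$ keeps the top $T$ singular values. Then $\|E_2\|^2\le\min\{1,S/T\}$, so $\sum_iw_i\|E_2^\top m_i\|^2\le2t+2S$. By Jensen's inequality and (F2),

$$\sum_iw_i\|E_1^\top m_i\|^2\le\mathbb E\big[\|E_1^\top a\|^2\mid A\big]\le4t-2\sum_{l\le T}\ln\big(1-\tfrac12\sigma_l(E)^2\big)\le4t+2S.$$

Since $\|E^\top m\|^2=\|E_1^\top m\|^2+\|E_2^\top m\|^2$, we obtain

$$\Big|\sum_iw_i\langle E^\top m_i,m_i'\rangle\Big|\le\tfrac12\sum_iw_i\big(\|E^\top m_i\|^2+\|m_i'\|^2\big)\le4t+2S.$$

This proves (4).

For $\lambda\le\frac12$, the covariance of $\pi_\lambda$ is at least $I/2$. So $\pi_\lambda$ is the law of $v+g/\sqrt2$, where $g=(g_a,g_b)\sim\pi_0$ and $v$ is an independent Gaussian vector. Giving $g$ the law $\pi_{2h}$ instead produces $\pi_{\lambda+h}$. The derivative of $d\pi_h/d\pi_0$ at $h=0$ is $\langle a,Eb\rangle$. Hence

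$$\frac d{d\lambda}\pi_\lambda(A)=2\,\mathbb E\big[\langle g_a,Eg_b\rangle\,\mathbf 1_A(v+g/\sqrt2)\big].$$

For fixed $v$, the event on the right is a one-way set in $g$ with $J$ parts. Apply (4) and average over $v$, using the concavity of $y\ln(1/y)$. For $t(\lambda)=-\ln\pi_\lambda(A)$ this gives $|t'(\lambda)|\le8(t(\lambda)+S)$. Therefore $t(\lambda)+S\le q\,(t(0)+S)$. ∎

## C. Cutting a Local Network

Call two sets of cells $U,V$ *separated* if every cell of $U$ is far from every cell of $V$. A window meeting $U$ is then disjoint from every window meeting $V$.

Fix the pixels outside $U\cup V$, and write $a=x_U$ and $b=x_V$. Let $\xi$ be the noise in the windows meeting $U$, and let $\alpha(a,\xi)$ be their features. Define $\zeta$ and $\beta(b,\zeta)$ in the same way for $V$. The other features do not depend on $(a,b)$. Averaging over the remaining noise gives

$$p(a,b)=\mathbb E_{\xi,\zeta}\,K\big(\xi,\zeta,\alpha(a,\xi),\beta(b,\zeta)\big),\qquad 0\le K\le1,\tag{5}$$

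where $\xi$ and $\zeta$ are independent.

The next lemma adapts the sampling argument of [4] to a head that also sees the noise.

**Lemma 2.** *Let $p$ have the form (5), with $\alpha$ and $\beta$ each taking at most $2^B$ values. Let $\nu$ be a law for $a$, and let $\eta,u\in(0,\frac12]$. There are disjoint sets $X_1,\dots,X_J$ of total $\nu$-measure at least $1-u$, and $[0,1]$-valued functions $\varphi_i$, such that*

$$|p(a,b)-\varphi_i(b)|\le\eta\quad\text{for all }a\in X_i\text{ and all }b,$$

*and $\ln J\le C_\eta(B^2+\ln(1/u))$. For deterministic features, this holds with $\eta=u=0$ and $J\le2^B$.*

*Proof.* For deterministic features, partition by the value of $\alpha(a)$. In general, draw a sample $\xi_1,\dots,\xi_s$ of size $s=\lceil4B/\eta^2\rceil$, and put

$$\mathrm{err}(a)=\mathbb E_\zeta\sup_\beta\Big|\frac1s\sum_{l\le s}K(\xi_l,\zeta,\alpha(a,\xi_l),\beta)-\mathbb E_\xi K(\xi,\zeta,\alpha(a,\xi),\beta)\Big|.\tag{6}$$

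By (F3), its mean over the sample is at most $\sqrt{\ln(2^{B+1})/(2s)}\le\eta/2$. Call the sample *accurate for $a$* if $\mathrm{err}(a)\le\eta$. For each $a$, this has probability at least $\frac12$.

Draw $L=\lceil\log_2(1/u)\rceil$ independent samples. By averaging, we can fix them so that the points with no accurate sample have $\nu$-measure at most $u$. Label every other $a$ by the index of its first accurate sample and by the $s$ values $\alpha(a,\xi_l)$ on that sample. There are at most $L2^{sB}$ labels. The function

$$\frac1s\sum_l\mathbb E_\zeta K\big(\xi_l,\zeta,\alpha(a,\xi_l),\beta(b,\zeta)\big)$$

depends only on the label and on $b$, and it is within $\eta$ of $p(a,b)$. ∎

**Lemma 3.** *Consider (5) for a local network. Let $\pi=\nu\otimes\nu'$ be a product law, let $\theta\in\mathbb R$, and let $\eta,u\in(0,\frac12]$. There is a one-way set $A$ with $J$ parts such that*

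$$A\subseteq\{p\ge\theta-3\eta\},\qquad\pi(A)\ge\pi(p\ge\theta)-2u.$$

*Here $\ln J\le C_\eta(B^2+\ln(1/u))$ for a network with $B$ bits, and $\ln J\le C_\eta\ln(1/u)$ for a network with a linear head. For a deterministic network with $B$ bits, we may take $\eta=u=0$ and $J\le2^B$.*

*Proof.* For $B$ bits, use Lemma 2 and set $Y_i=\{\varphi_i\ge\theta-\eta\}$.

For a linear head, let $\alpha$ and $\beta$ be the sums of the features on the two sides, and let $\tau$ be the sum of the other features. Then

$$K(\xi,\zeta,\alpha,\beta)=\mathbb P(\alpha+\beta+\tau>0\mid\xi,\zeta).$$

Consider (6) with $s=\lceil16/\eta^2\rceil$ and the supremum taken over all real $\beta$. Fix $a$ and $\zeta$, and draw each $\tau_l$ independently from the law of $\tau$ given $(\xi_l,\zeta)$. The variables $\alpha(a,\xi_l)+\tau_l$ are i.i.d. By (F4) and Jensen's inequality, the mean of $\mathrm{err}(a)$ is again at most $\eta/2$.

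Fix $L$ samples $(\xi_{jl})_{l\le s}$, $j\le L$, as in Lemma 2. Put

$$v_{jl}(a)=\alpha(a,\xi_{jl}),\qquad F_{jl}(v,b)=\mathbb E_\zeta K(\xi_{jl},\zeta,v,\beta(b,\zeta)).$$

If sample $j$ is accurate for $a$, then $p(a,b)$ is within $\eta$ of $\frac1s\sum_lF_{jl}(v_{jl}(a),b)$ for all $b$. Each $F_{jl}$ is nondecreasing in $v$ and takes values in $[0,1]$.

Let $N=\lceil Ls/(\eta u)\rceil$. For each $(j,l)$, use the quantiles of $v_{jl}(a)$ to partition $\mathbb R$ into at most $2N$ intervals, each of which is a single point or has probability at most $1/N$. Call $(a,b)$ *unstable* if some $F_{jl}(\cdot,b)$ varies by more than $\eta$ on the interval containing $v_{jl}(a)$. For fixed $b,j,l$ there are at most $1/\eta$ such intervals, and none is a point. So the unstable pairs have $\pi$-measure at most $Ls/(\eta N)\le u$.

Label $a$ by its first accurate sample $j$ and by the $s$ intervals containing the $v_{jl}(a)$. This gives $J\le L(2N)^s$ sets $X_i$. Let $\varphi_i(b)$ be the average over $l$ of the infimum of $F_{jl}(\cdot,b)$ on the corresponding interval. For $a\in X_i$ we always have $p\ge\varphi_i-\eta$, and on stable pairs we have $p\le\varphi_i+2\eta$. The sets $Y_i=\{\varphi_i\ge\theta-2\eta\}$ give the claim. ∎

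## D. Proof of Theorem 1

**Step 1: decomposing the long-range part.** Mark each point of $\mathbb Z^2$ independently with probability $1/26$. Let $U$ be the set of marked cells. Let $V$ be the set of cells whose centered $5\times5$ square contains no marked point. These sets are separated.

The probability that $c\in U$ and $c'\in V$ is zero for near cells, and is $p_0=\frac1{26}(\frac{25}{26})^{25}>\frac1{70}$ for far cells. Writing $\Pi_U$ for the coordinate projection, we get

$$\mathbb E[\Pi_U\Delta\Pi_V]=p_0\,\Delta_{\rm far}.$$

The indicator matrices of the sets $U\times V$ have zero diagonal, so they lie in a space of dimension less than $M^4$. By Carathéodory's theorem, their mean is a convex combination of at most $M^4$ of them. After symmetrizing,

$$\Delta_{\rm far}=\sum_{l\le M^4}w_l(E_l+E_l^\top),\qquad w_l\ge0,\qquad\sum_lw_l\le35,$$

where $E_l=\Pi_{U_l}\Delta\Pi_{V_l}=\Pi_{U_l}\Delta_{\rm far}\Pi_{V_l}$ and $U_l,V_l$ are separated. Since $\|\Delta\|\le1$, we have $\|E_l+E_l^\top\|=\|E_l\|\le1$, and hence $\|\Delta_{\rm near}\|\le36$. Also $\|E_l\|_{(T)}\le\|\Delta_{\rm far}\|_{(T)}$ for every $T$.

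**Step 2: a path of Gaussian laws.** We pass from $\mu_+$ to $\mu_-$ in $Q=\lceil300\kappa\rceil$ rounds. Each round has one *near step*, which adds $(m_--m_+)/Q$ to the mean and $\Delta_{\rm near}/Q$ to the covariance. It then has one *far step* for each nonzero $E_l$, which adds $w_l(E_l+E_l^\top)/Q$ to the covariance.

After a full round, the covariance is a convex combination of $\Sigma_+$ and $\Sigma_-$. Within a round it moves by at most $71/Q\le1/(4\kappa)$ in norm. So every covariance on the path is at least $I/(2\kappa)$.

In Steps 3 and 4, $\mu$ and $\mu'$ are consecutive laws on the path, and $\mu(p\ge\theta)\ge e^{-t}$ with $t\ge1$.

**Step 3: a near step.** Choose affine coordinates in which $\mu'$ is standard and $\mu=\mathcal N(h,\operatorname{diag}(1+e_i))$. Then

$$|e_i|\le\tfrac12,\qquad\sum_ie_i^2\le4\kappa^2\|\Delta_{\rm near}\|_F^2,\qquad\|h\|^2\le2\kappa\|m_+-m_-\|^2.$$

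A Gaussian integral gives

$$\int\Big(\frac{d\mu}{d\mu'}\Big)^2d\mu'=\prod_i\frac{\exp(h_i^2/(1-e_i))}{\sqrt{1-e_i^2}}\le\exp\Big(2\|h\|^2+\sum_ie_i^2\Big)\le e^{4\kappa^2\Lambda^2}.$$

By Cauchy–Schwarz,

$$\mu'(p\ge\theta)\ge\exp(-2t-4\kappa^2\Lambda^2).\tag{7}$$

**Step 4: a far step.** Write $\mu$ as the law of $v+g/\sqrt{2\kappa}$, with $g$ standard and $v$ an independent Gaussian vector. We obtain $\mu'$ by giving $(g_{U_l},g_{V_l})$ the cross-covariance $\lambda E_l$, where $\lambda=2\kappa w_l/Q\le\frac12$.

Condition on $v$ and on the coordinates of $g$ outside $U_l\cup V_l$. The pair $(g_{U_l},g_{V_l})$ then has law $\pi_0$ under $\mu$ and law $\pi_\lambda$ under $\mu'$. As a function of this pair, $p$ has the form (5). Apply Lemma 3 with $\pi=\pi_0$, and apply Lemma 1 to the resulting set. Averaging over the conditioning with Jensen's inequality gives

$$\mu'(p\ge\theta-3\eta)\ge e^{-(q-1)S}\,(e^{-t}-2u)_+^{\,q},\qquad q=e^{8\lambda},\quad S=\|E_l\|_{(T)}^2.\tag{8}$$

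Here $T$ is an integer upper bound for $\ln J$ from Lemma 3. It does not depend on the conditioning.

**Step 5: iteration.** Let $\Xi$ be $\|\Delta_{\rm far}\|_{(B)}$, $\|\Delta_{\rm far}\|_{(B^2)}$ or $0$ in cases (a), (b) and (c), respectively. Let $\theta_0$ be a median of $p$ under $\mu_+$. Start with $\theta=\theta_0$ and $t=1$, and follow the quantity $\Phi=t+\Lambda^2+\Xi^2$ along the path. By (7), each of the $Q$ near steps multiplies $\Phi$ by at most $5\kappa^2$.

In case (a), take $\eta=u=0$ and $T=B$. By (8), a far step multiplies $\Phi$ by at most $q$. The product of all these factors is at most $e^{560\kappa}$.

In cases (b) and (c), take $\eta=\gamma/(3QM^4)$, and take $u=e^{-t}/4$ at each step. Then $T\le C(B^2+t)$ in (b), and $T\le Ct$ in (c). The function $T\mapsto\|E_l\|_{(T)}^2$ is nondecreasing, subadditive and at most $T$, so $S\le C'(\Xi^2+t)$. Each of the at most $QM^4$ far steps therefore multiplies $\Phi$ by at most a constant. Together they lower $\theta$ by at most $\gamma$.

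In all three cases we arrive at

$$\mu_-(p\ge\theta_0-\gamma)\ge\exp\big(-C''(1+\Lambda^2+\Xi^2)\big),\qquad\mu_+(p\le\theta_0)\ge\tfrac12,$$

where $C''$ has the dependence stated in the theorem.

**Step 6: the attack.** Let $\epsilon\ge C(1+\Lambda+\Xi)$ with $C$ large enough. By (F1), the attacker can move a point of class $+$ into $\{p\le\theta_0\}$, and a point of class $-$ into $\{p\ge\theta_0-\gamma\}$, except with probability $\gamma/2$ in each class. Hence

$$\mathrm{Acc}_\epsilon\le\tfrac12\big(\theta_0+\tfrac\gamma2\big)+\tfrac12\big(1-\theta_0+\gamma+\tfrac\gamma2\big)=\tfrac12+\gamma.\qquad∎$$

## E. Proof of Theorem 2

**Upper bounds.** Here $\Lambda=0$ and $\|\Delta_{\rm far}\|_{(T)}\le\sqrt T$. Since $\frac12+\gamma<1-\gamma$, Theorem 1 gives $\epsilon_{\rm det}=O(\sqrt B)$ and $\epsilon_{\rm noise}=O(B)$. At radius $\sqrt{D/\gamma}$, Markov's inequality shows that the attacker can move $x$ to $0$ with probability at least $1-\gamma$. Every classifier then has accuracy at most $\frac12+\gamma$.

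**A robust statistic.** The singular values of $\Delta$ are at most one, so their sum is at least $\|\Delta\|_F^2\ge\rho^2M^2k$. By the triangle inequality for the nuclear norm, the block $\Delta_{cc'}$ of some pair of far cells has nuclear norm at least $\rho_0k$, where $\rho_0=\rho^2/M^2$.

Let $a_l$ and $b_l$ be the coordinates of $x_c$ and $x_{c'}$ in the left and right singular bases of this block, in decreasing order of singular value. For every $s\le k$,

$$\frac1s\sum_{l\le s}\big(\mathbb E_{\mu_-}a_lb_l-\mathbb E_{\mu_+}a_lb_l\big)\ge\rho_0.$$

Let $\bar a_l,\bar b_l$ be these coordinates clipped to $[-K_0,K_0]$. The coordinates are centered Gaussians of variance at most one. So a constant $K_0=K_0(\rho_0)$ makes $\mathbb E|a_lb_l-\bar a_l\bar b_l|\le\rho_0/8$ in both classes. Put

$$Y=\frac1s\sum_{l\le s}\bar a_l\bar b_l.$$

Each class mean of $Y$ is at least $3\rho_0/8$ from the midpoint of the two means. The function $Y$ is $(2K_0/\sqrt s)$-Lipschitz in $x$. By (F1), once $s$ exceeds a constant, $Y$ is within $\rho_0/8$ of its class mean with probability at least $1-\gamma/3$. A perturbation of norm at most $\rho_0\sqrt s/(16K_0)$ moves $Y$ by at most another $\rho_0/8$.

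To obtain radius $\Omega(\sqrt s)$, it is therefore enough to estimate $Y$ at the perturbed input with error below $\rho_0/8$ and failure probability at most $\gamma/3$. The head compares the estimate with the midpoint.

Round each clipped coordinate to $O(1)$ bits, so that every product changes by less than $\rho_0/16$. By Hoeffding's inequality, it then suffices to average the rounded products at $N=O(1)$ independent uniform indices. This holds at every input. We use one window containing $c$ and one containing $c'$, and all other windows send nothing.

**Deterministic networks.** Send all the rounded coordinates. This costs $O(s)$ bits, so we can take $s=\Theta(\min\{B,k\})$.

**Noise injection.** Let $s=w^2$, and arrange the indices in a $w\times w$ array, as in [2, 4]. The first window sends $N$ independent uniformly random rows of $\bar a$, with their positions. The second does the same with columns of $\bar b$. The $j$th row and the $j$th column meet at a uniform index, independently for different $j$. The cost is $O(w)$ bits, so we can take $w=\Theta(\min\{B,\sqrt k\})$.

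**Random filter.** Take $s=k$. In either of the two cells, choose $P=\lfloor R/r\rfloor^2$ disjoint patches, and let $G$ be the $P\times r^2d$ matrix with these patches as rows. In both classes, $\mathbb E\,G^\top G\succeq(P/\kappa)I$, and each entry of $G^\top G$ has variance at most $2P$.

Since $r$ and $d$ are fixed, Chebyshev's inequality shows that for large $R$ the matrices of both cells have least singular value at least $\sqrt{P/(2\kappa)}=\Omega(\sqrt D)$, with probability at least $1-\gamma/3$. Any perturbation of smaller norm leaves both with full column rank.

Each window sees its perturbed matrix $G$ and the responses $Gg$, so each can solve for $g$. The Gaussian distribution function turns the first entry of $g$ into a uniform variable on $[0,1]$. Its first $N$ digits in base $k$ are independent uniform indices. They are common to the two windows and independent of the perturbed input. Each window sends its rounded coordinates at these indices. This costs $O(1)$ bits and gives radius $\Omega(\sqrt D)$.

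In each construction, the failure probabilities sum to at most $\gamma$. ∎

## F. Proof of Theorem 3

Let $Z,Z_1,Z_2,\dots$ be independent standard normal variables. Choose $t>2$, then a perfect square $P\ge4$, and then $\tau\in(0,\frac12)$, so that each of the following events has probability at most $\gamma/4$:

$$2|Z|>t-2,\qquad\max_{j\le P}Z_j<2(t+2),\qquad2\sqrt\tau\max_{j\le P}|Z_j|>1.$$

Put $M=3\sqrt P$. In class $-$, the pixels are i.i.d. standard normal. In class $+$, cell $c$ equals

$$x_c=\sqrt{1-\tau}\;u_{c\bmod3}+\sqrt\tau\;u_c',$$

where the nine vectors $u_{c\bmod 3}$ and the $M^2$ vectors $u'_c$ are independent standard Gaussians in $\mathbb R^k$.

Distinct cells that are congruent modulo 3 are far, so $\Delta_{\rm near}=0$. The covariances have eigenvalues in $[\tau,P]$, and $\|\Delta\|_F^2=(1-\tau)^2(P-1)D$. Dividing the images by $\sqrt P$ gives a long-range task with $\kappa=P/\tau$, and changes all radii by a constant factor. Part (ii) now follows from Theorem 1(c).

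For (i), we keep the original scale and take $g\sim\mathcal N(0,I_k/k)$. With stride $3R$, the responses $y_1,\dots,y_P$ are the inner products of $g$ with $P$ congruent cells. The network outputs $+$ exactly when

$$\frac1P\sum_j\operatorname{ReLU}(y_j-t)<\frac1P.$$

For large $R$, we have $\frac12\le\|g\|\le2$ with probability at least $1-\gamma/4$. Given $g$, the clean responses are distributed as $\|g\|Z_j$ in class $-$, and as $\|g\|(\sqrt{1-\tau}Z+\sqrt\tau Z_j)$ in class $+$. So with probability at least $1-3\gamma/4$ over $(x,g)$, we have $\max_jy_j\le t-1$ in class $+$ and $\max_jy_j\ge t+2$ in class $-$. On this event the output is correct, provided that no response moves by more than 1.

Fix $x$ and a perturbation $\delta$. By Chebyshev's inequality and a union bound, some response moves by more than 1 with probability at most $\|\delta\|^2/k$ over $g$. This is at most $\gamma/4$ whenever $\|\delta\|\le\frac12\sqrt{\gamma k}=\Omega(\sqrt D)$. Taking the infimum over such $\delta$ and averaging over $x$ proves (i). ∎

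## G. Proof of Theorem 4

**An incoherent rotation.** There is an orthogonal $k\times k$ matrix $H$ such that, for all $v$ and $w$,

$$|\langle v,Hw\rangle|\le\Gamma\big(\|v\|_1\|w\|+\|v\|\|w\|_1\big),\qquad\Gamma=\frac{C\ln k}{\sqrt k}.\tag{9}$$

To see this, take $H$ uniformly at random. For fixed unit vectors, $\mathbb P(|\langle v,Hw\rangle|>y)\le2e^{-ky^2/2}$. Take a $\frac14$-net of at most $9^s$ points on the unit sphere of each support of size $s$. For support sizes $s,s'$, there are at most $(9k)^{s+s'}$ pairs of net points. A union bound gives one $H$ with

$$|\langle v,Hw\rangle|\le C\sqrt{\tfrac{\ln k}k}\,\big(\sqrt s+\sqrt{s'}\big)\|v\|\|w\|$$

for all $s,s'$, all $s$-sparse $v$ and all $s'$-sparse $w$.

For a general $v$, let $v^{(i)}$ keep the entries whose rank by absolute value lies in $[2^i,2^{i+1})$. Then $\sum_i2^{i/2}\|v^{(i)}\|\le2\|v\|_1$ and $\sum_i\|v^{(i)}\|\le\sqrt{1+\log_2k}\,\|v\|$. Decomposing both vectors in this way gives (9).

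**The task.** Let $a,b$ be the contents of two far cells. Let $\mu_-$ be standard Gaussian, and let $\mu_+$ differ from it only in that $\operatorname{Cov}(a,b)=H/2$. Scaling by $\sqrt{2/3}$ gives the stated parameters, and we work before this scaling. The other pixels are independent of $(a,b)$ and of the class, so we condition on them.

**The attack.** Put $\eta=u=\gamma/16$, and apply Lemma 2 to $a$ and, separately, to $b$. We obtain families $(X_i)$ and $(Y_j)$ of disjoint nonempty sets, each family of total Gaussian measure at least $1-\eta$. Each has at most $e^T$ members, where $T=C_\gamma B$ for deterministic networks and $T=C_\gamma B^2$ with noise injection. On $X_i\times Y_j$, the function $p$ is within $4\eta$ of one of its values, $p_{ij}$.

Let $d_i(a)$ be the $\ell_\infty$ distance from $a$ to $X_i$, and put $\lambda=(T+\ln(1/\eta))/\epsilon$. As in the exponential mechanism [19], the attacker draws $i$ with probability

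$$q_i(a)=\frac{e^{-\lambda d_i(a)}}{\sum_le^{-\lambda d_l(a)}},$$

and moves $a$ into $X_i$ if $d_i(a)<\epsilon$. When $a\in\bigcup_lX_l$, the denominator is at least one, so the move fails with probability at most $e^{T-\lambda\epsilon}=\eta$. The attacker treats $b$ in the same way, independently, with probabilities $q_j'(b)$.

In either class, both moves succeed with probability at least $1-4\eta$. If $P_\pm$ is the law of $(i,j)$ in class $\pm$, the robust accuracy is therefore at most

$$\tfrac12+8\eta+\tfrac12\sum_{i,j}|P_+(i,j)-P_-(i,j)|.\tag{10}$$

**Comparing the two laws.** Let $\mathbb E_s$ refer to cross-covariance $sH$. The functions $q_i,q'_j$ are bounded and Lipschitz, so Gaussian interpolation gives

$$P_+(i,j)-P_-(i,j)=\int_0^{1/2}\mathbb E_s\langle\nabla q_i(a),H\nabla q_j'(b)\rangle\,ds.$$

Write $a=(a_0+a_1)/\sqrt2$ and $b=(b_0+b_1)/\sqrt2$ with standard Gaussian vectors, where $(a_0,b_0)$ has cross-covariance $2sH$ and $a_1,b_1$ are independent of everything else. The integrand equals $\mathbb E\langle G_i,HG_j'\rangle$, where

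$$G_i=\mathbb E_{a_1}\nabla q_i(a)=\sqrt2\,\mathbb E_{a_1}[a_1q_i(a)],$$

and $G_j'$ is defined in the same way.

Almost everywhere, $\|\nabla d_i\|_1\le1$ and $\nabla q_i=-\lambda q_i(\nabla d_i-\sum_lq_l\nabla d_l)$. Hence $\sum_i\|G_i\|_1\le2\lambda$. For fixed $a_0$, let $e_i$ be a unit vector in the direction of $G_i$. By (F3),

$$\sum_i\|G_i\|\le\sqrt2\,\mathbb E_{a_1}\max_i\langle a_1,e_i\rangle\le2\sqrt T.$$

The same bounds hold for the $G_j'$. By (9), the sum in (10) is at most $4\Gamma\lambda\sqrt T$. This is at most $\gamma$ once $\epsilon\ge C_\gamma\Gamma T^{3/2}$. Substituting $T$ and $k=D/M^2$ proves the theorem. ∎

## H. Proof of Theorem 5

(i) A Siamese network has the form (5). Apply Lemma 2 with $\eta=\gamma/2$ and $u=\frac12$. Some $X_i$ has measure at least $1/(2J)$, where $\ln(2J)$ is $O(B)$ for deterministic encoders and $O_\gamma(B^2)$ for independently randomized ones.

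By (3), at the stated radius the attacker can move $a$ into this $X_i$, except with probability $\gamma/2$. After the move, $p$ is within $\gamma/2$ of $\varphi_i(b)$, whose mean is the same in both classes. Substituting in (1) gives $\mathrm{Acc}_\epsilon\le\frac12+\gamma$.

(ii) A perturbation of norm at most $\ell/6$ changes $\|a-b\|$ by less than $\ell/4$. We use random Fourier features [24]. For a standard Gaussian vector $g$,

$$\mathbb E\cos\frac{\langle g,a\rangle-\langle g,b\rangle}{\ell}=\exp\Big(-\frac{\|a-b\|^2}{2\ell^2}\Big).$$

After the perturbation, this exceeds $0.45$ in class $+$ and is below $0.22$ in class $-$. Each encoder sends its phase modulo $2\pi$, rounded to within $1/50$. This takes $O(1)$ bits and changes the cosine by at most $0.04$. The head averages over $O(\log(1/\gamma))$ independent shared vectors $g$ and compares the result with $1/3$. Hoeffding's inequality bounds the error probability by $\gamma$. ∎
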